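# Algorithm Design for Placing Many Base Stations in Sensor Networks: Near-Optimal Lifetime with a Doubly Logarithmic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known approximation schemes for placing $M$ base stations among $N$ sensor nodes take time exponential in $M$. This paper studies what polynomial time can achieve when $M$ is part of the input, for sensors in the plane with multi-hop routing and the usual path loss energy model. For any fixed $\varepsilon>0$, and data rates within a polynomial factor of one another, we give a randomized polynomial-time algorithm that places $O(M\log\log N)$ base stations and achieves at least $(1-\varepsilon)$ of the maximum lifetime possible with $M$ base stations. Node positions and initial energies are arbitrary. We show that the order $\log\log N$ is optimal unless NP has randomized quasi-polynomial time algorithms. This lower bound holds even for identical sensors, and even if a factor $2^{\sqrt{\log N}}$ of the lifetime may be lost. For weighted network capacity with no minimum rate requirement, our rounding technique gives a constant-factor approximation in expectation without extra base stations.

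**Keywords:** Base station placement, network lifetime, network capacity, wireless sensor networks, approximation algorithm, hardness of approximation

## 1. Introduction

The lifetime of a sensor network depends on how far its data must travel and on which nodes relay it. Both are governed by the locations of the base stations. A large network needs many base stations, so a placement algorithm should scale with their number $M$ as well as with the number $N$ of sensors.

Bogdanov et al. [4] proved that a version of the placement problem is NP-complete and noted the lack of any approximation guarantee. Efrat et al. [8] gave a $(1-\varepsilon)$ approximation for one base station. Shi, Hou, and Efrat [17] reduced its complexity, extended it to several base stations, and treated network capacity as well. Their lifetime algorithm solves $O((\frac{N}{\varepsilon^2}\ln\frac N\varepsilon)^M)$ linear programs, which is polynomial only for constant $M$.

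In this paper, we remove the exponential dependence on $M$ and determine the price of doing so. Some price is necessary. We show that, unless P = NP, a polynomial-time algorithm that uses $O(M)$ base stations must lose a factor $N^{\Omega(1)}$ in lifetime. The question is therefore how many base stations are needed to match the best placement of $M$. Standard randomized rounding shows that $O(M\log N)$ suffice. Our main result is that, for fixed $\varepsilon$ and polynomially related data rates, the answer is
$$\Theta(M\log\log N).$$
The upper bound achieves $(1-\varepsilon)$ of the optimal lifetime (Theorem 2). The lower bound assumes that NP has no randomized quasi-polynomial time algorithms, and it holds for identical sensors (Theorem 3).

The algorithm samples locations from a linear program, solves the program again with these locations available for free, and samples once more. Its analysis has two parts. The first is a *path exchange technique*. A small sample overloads a small fraction of the nodes, but a long path is likely to contain one of them. We let paths trade traffic at shared nodes, so that the loss depends neither on the path lengths nor on $N$. The second part uses the plane. When two links cross, one of the two senders can reach the other's receiver at no extra cost. We deduce that very few additional base stations can collect all the traffic left over from the first part.

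The path exchange technique also applies to weighted network capacity. When no minimum rate is imposed, it gives a constant-factor approximation in expectation with $M$ base stations (Theorem 4). To our knowledge, these are the first polynomial-time guarantees for either problem when $M$ is part of the input. The results are theoretical, and the constants have not been optimized.

Section 2 describes the model. Section 3 develops the rounding procedure. Section 4 proves its lifetime guarantee, and Section 5 proves the matching lower bound. Section 6 treats network capacity. Section 7 discusses related work and Section 8 concludes.

## 2. Network Model and Base Station Placement Problems

We use the model of [17]. There are $N$ sensors at given points of the plane, and sensor $i$ has initial energy $e_i>0$. Sending one bit over distance $d$ costs the sender
$$c(d)=\alpha+\beta d^{\,n},$$
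and receiving one bit costs a sensor $\rho$. The parameters $\alpha,\beta>0$, $\rho\ge0$, and $n\ge2$ are fixed rational numbers, and hidden constants may depend on them. Data may be split and relayed arbitrarily, and may be delivered to any base station. Base stations may be placed anywhere. We assume $M\le N$.

- In the **lifetime problem**, sensor $i$ produces data at a given rate $r_i>0$. For a set $F$ of base station locations, $T(F)$ is the maximum, over all routings, of the time until some sensor runs out of energy. We write $T^*=\max_{|F|\le M}T(F)$.
- In the **capacity problem**, a lifetime $T$ and weights $w_i\ge0$ are given. We choose $M$ locations, a routing, and rates $0\le r_i\le r_{\max}$ that can be sustained for time $T$, so as to maximize $\sum_i w_ir_i$. This is the case $r_{\min}=0$ of the problem in [17].

We use the following Chernoff bound. If $Y$ is a sum of independent variables with values in $[0,b]$, $\mathbb EY\le1$, and $0<x\le1$, then
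$$\Pr[Y\ge \mathbb EY+x]\le e^{-x^2/(3b)},\qquad \Pr[Y\le \mathbb EY-x]\le e^{-x^2/(3b)}.\tag{1}$$
A *$p$-sample* of a set contains each element independently with probability $p$. The symbol $\log$ denotes the binary logarithm. Table I lists the main notation.

*Table I. Notation*

| Symbol | Meaning |
|---|---|
| $\Delta$ | Ratio $\max_i r_i/\min_i r_i$ |
| $\Gamma$ | Finite set of candidate locations (sites) |
| $t(\pi)$ | Terminal at which path $\pi$ ends |
| $f_\pi$ | Rate of flow $f$ on path $\pi$ |
| $f^t$ | Part of $f$ that ends at terminal $t$ |
| $r_i(f)$ | Rate that $f$ delivers from sensor $i$ |
| $a_i(\pi)$ | Load on sensor $i$ per unit rate on $\pi$ |
| $\ell_i(f)$ | Load of $f$ on sensor $i$ |

## 3. A Procedure for Rounding Fractional Placements Based on Path Exchange

In Section 3.1, we set up a linear relaxation and round it with a logarithmic overhead. In Section 3.2, we develop the path exchange technique and state the complete procedure.

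### 3.1. Rounding Procedure: Basic Idea

As in [8, 17], we first make the search space finite. The proof of the following version is in the appendix.

**Lemma 1.** In time polynomial in the input size and $1/\varepsilon$, we can construct a set $\Gamma$ of sites such that any base station can be moved to a site while its transmission cost from every sensor grows by a factor of at most $(1+\varepsilon)^n$.

From here through Section 4, we use only that $c$ is nondecreasing and at least $\alpha$. We may therefore round costs up to powers of $1+\varepsilon$ to make them rational.

A *terminal* is a destination located at a site. Different terminals may share a site. A *path* starts at a sensor, called its source, visits distinct sensors, and ends at a terminal. A *flow* assigns nonnegative rates to paths, and the paths *of* a flow are those with positive rate.

Fix a target lifetime $T$ and put $b_i=e_i/T+\rho r_i$. If path $\pi$ leaves sensor $i$ on a hop of length $d$, let $a_i(\pi)=(c(d)+\rho)/b_i$. If $i\notin\pi$, let $a_i(\pi)=0$. The *load* of $f$ at $i$ is
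$$\ell_i(f)=\sum_\pi f_\pi a_i(\pi).$$
Sensor $i$ consumes power $b_i\ell_i(f)-\rho r_i(f)$. Hence a flow with $r_i(f)=r_i$ for all $i$ achieves lifetime $T$ exactly when all loads are at most 1. We will sometimes form routes that revisit a sensor. Deleting their cycles only lowers the loads.

**Lemma 2.** Suppose $\alpha r_i\le e_i/T$ for all $i$, and let $0\le\eta\le1/3$. If a flow to $F$ has $\ell_i(f)\le1+\eta$ and $r_i(f)\ge(1-\eta)r_i$ for all $i$, then $T(F)\ge T/(1+3\eta(1+\rho/\alpha))$.

*Proof.* Rescale the paths of each source $i$ so that it delivers exactly $r_i$. The loads are then at most $\frac{1+\eta}{1-\eta}\le1+3\eta$. The power at $i$ is at most $e_i/T+3\eta b_i$, and $b_i\le(1+\rho/\alpha)e_i/T$. □

For a set $F\subseteq\Gamma$ of sites that are already open, let $\mathrm{LP}(T,F)$ be the following program in a flow $f$ to $\Gamma$ and variables $y_s\ge0$:
$$\begin{aligned}\text{Minimize}\quad&\textstyle\sum_{s\in\Gamma\setminus F}y_s\\ \text{subject to}\quad& r_i(f)=r_i,\quad \ell_i(f)\le1&&\text{for all } i,\\ & r_i(f^s)\le y_sr_i,\quad \ell_i(f^s)\le y_s&&\text{for all } i \text{ and } s\in\Gamma.\end{aligned}$$
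With link variables for each $f^s$, the program has polynomial size. Its value is at most $|R|$ whenever $R\subseteq\Gamma$ and $T(F\cup R)\ge T$. Its feasibility implies $\alpha r_i\le e_i/T$. Raising any $y_s$ preserves feasibility.

**Lemma 3.** Let $(f,y)$ be feasible with $\sum_{s\notin F}y_s=Y>0$. Let $k\ge3\varepsilon^{-2}\ln(20N)$ be such that $2kY$ is an integer. Draw $2kY$ terminals independently, each at site $s\notin F$ with probability $y_s/Y$. Give a terminal at $s$ the flow $f^s/(2ky_s)$, and keep the flows to $F$ unchanged. With probability at least $0.99$, the resulting flow has all loads at most $1+\varepsilon$ and delivers at least $(1-\varepsilon)r_i$ from every sensor $i$.

*Proof.* The expected loads and rates are those of $f$. One draw contributes at most $1/(2k)$ to a load and at most $r_i/(2k)$ to the rate of $i$. Apply (1) and a union bound over $2N$ events. □

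Lemmas 1–3 already give $(1-O(\varepsilon))$ of the optimal lifetime with $O(\varepsilon^{-2}M\log N)$ base stations. To do better, we must avoid the union bound.

### 3.2. Path Exchange Technique and Complete Procedure

**Definition 1. (Spread Flow)** A flow $f$ is *$k$-spread* if, for all sensors $i$ and terminals $t$,

- (S1) $\ell_i(f)\le1$ and $\ell_i(f^t)\le1/k$;
- (S2) $r_i(f^t)\le r_i(f)/k$.

The next theorem needs no geometry. It uses only that $a_i(\pi)$ is a nonnegative number determined by the hop on which $\pi$ leaves $i$.

**Theorem 1.** Let $0<\varepsilon\le1/20$ and $\varepsilon^{-4}\le\lambda\le k$. Put $p=\lambda/k$ and $\delta=4\varepsilon^{-1}e^{-\varepsilon^4\lambda/12}$. Let $f$ satisfy (S1), and let $S$ be a $p$-sample of its terminals. There is a flow $g$ to $S$, determined by $S$, such that for every sensor $i$:

- (a) $\ell_i(g)\le\ell_i(f)+7\varepsilon$ for every outcome of $S$;
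- (b) $\mathbb E\,r_i(g)\ge(1-2\delta)r_i(f)$;
- (c) if $f$ also satisfies (S2), then $\Pr[r_i(g)<(1-2\varepsilon)r_i(f)]\le3\delta/\varepsilon$.

*Proof.* We first fix the amounts of traffic that the paths of $f$ exchange. These amounts do not depend on $S$.

For each path $\pi$, take a parameter $z_\pi\in[0,|\pi|]$, where $|\pi|$ is its number of sensors. If $j$ sensors follow $i$ on $\pi$, put $\chi_{\pi i}=\min\{1,\max\{0,z_\pi-j\}\}$. Along $\pi$, these values consist of zeros, then at most one fractional value, then ones. Take also a parameter $\psi_{\pi t}\in[0,1]$ for each terminal $t$. For paths $\pi,\pi'$ through $i$, possibly equal, define
$$x_i(\pi,\pi')=f_\pi f_{\pi'}\min\{a_i(\pi),a_i(\pi')\}\,\chi_{\pi i}\,\chi_{\pi'i}\,\psi_{\pi,t(\pi')}\,\psi_{\pi',t(\pi)}.\tag{2}$$
This is symmetric in $\pi$ and $\pi'$. Let
$$X_{\pi t}=\sum_i\sum_{\pi':\,t(\pi')=t}x_i(\pi,\pi'),\qquad X_\pi=\sum_tX_{\pi t}.$$

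**Claim 1.** The parameters can be chosen so that, for all $\pi$ and $t$:

- (i) $X_\pi\le f_\pi$, with equality unless $z_\pi=|\pi|$;
- (ii) $X_{\pi t}\le f_\pi/(\varepsilon^2k)$, with equality unless $\psi_{\pi t}=1$.

*Proof.* Consider the map that adds $f_\pi-X_\pi$ to each $z_\pi$, adds $f_\pi/(\varepsilon^2k)-X_{\pi t}$ to each $\psi_{\pi t}$, and then clips every parameter to its interval. By Brouwer's theorem it has a fixed point. There, $X_\pi>f_\pi$ would force $z_\pi=0$ and hence $X_\pi=0$, a contradiction. Also, $X_\pi<f_\pi$ forces $z_\pi=|\pi|$. The argument for (ii) is the same. □

Fix such parameters. For $i\in\pi$, put
$$\kappa_{\pi i}=1-\frac1{f_\pi}\sum_{j\text{ after }i\text{ on }\pi}\ \sum_{\pi'}x_j(\pi,\pi'),\qquad v_{\pi i}=f_\pi\kappa_{\pi i}a_i(\pi).$$
We have
$$0\le\kappa_{\pi i}\le\chi_{\pi i}.\tag{3}$$
This is clear if $\chi_{\pi i}=1$. Otherwise $X_\pi=f_\pi$ and $\pi$ exchanges nothing before $i$. In that case $\kappa_{\pi i}=\sum_{\pi'}x_i(\pi,\pi')/f_\pi\le\chi_{\pi i}\ell_i(f)\le\chi_{\pi i}$.

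Let $H_\pi=\{t(\pi)\}\cup\{t:\psi_{\pi t}<1\}$. Claim 1 gives $|H_\pi|\le1+\varepsilon^2k$. Call $\pi$ and $\pi'$ *related* if $t(\pi')\in H_\pi$ or $t(\pi)\in H_{\pi'}$. At each sensor $i$, order the paths through $i$ by increasing $a_i$, breaking ties arbitrarily, and denote this order by $\prec_i$.

Let $\xi_t=1/p$ for $t\in S$ and $\xi_t=0$ otherwise. Define
$$Y_{\pi i}=\sum_{\pi'\prec_i\pi,\ \pi'\text{ unrelated to }\pi}\xi_{t(\pi')}v_{\pi'i},\qquad\mu_{\pi i}=\mathbb EY_{\pi i}.$$
For each $\pi'$ in this sum, (2) and (3) give $x_i(\pi,\pi')\ge f_\pi\chi_{\pi i}v_{\pi'i}$. Hence $\sum_i\chi_{\pi i}\mu_{\pi i}\le1$. Since $\mu_{\pi i}\le1$ and at most one $\chi_{\pi i}$ is fractional,
$$\sum_{i:\ \chi_{\pi i}>0}\mu_{\pi i}\le2.\tag{4}$$
This inequality will remove the dependence on the length of $\pi$.

We now construct the flow from two kinds of pieces.

- For each $(\pi,\pi',i)$, send $\xi_{t(\pi')}x_i(\pi,\pi')$ along $\pi$ up to $i$, and from there along $\pi'$. We call $\pi$ the *feeder* and $\pi'$ the *carrier* of this piece.
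- For each $\pi$, send $\xi_{t(\pi)}(f_\pi-X_\pi)$ along $\pi$. This piece has carrier $\pi$ and no feeder.

Consider the hop on which $\pi$ leaves $i$. By the symmetry of (2), the traffic that uses it with $\pi$ as carrier is exactly $\xi_{t(\pi)}f_\pi\kappa_{\pi i}$. Write $f_\pi\Phi_{\pi i}$ for the traffic that uses it with $\pi$ as feeder. Then $\mathbb E\Phi_{\pi i}=1-\kappa_{\pi i}$.

Call $\pi$ a *bad feeder* if $\Phi_{\pi i}>1-\kappa_{\pi i}+2\varepsilon$ for some $i$. Call it a *bad carrier* if $|S\cap H_\pi|>3\varepsilon^2\lambda$, or if $Y_{\pi i}>\mu_{\pi i}+\varepsilon$ for some $i$ with $\chi_{\pi i}>0$. Delete every piece with a bad feeder or a bad carrier. The remaining pieces form $g$.

**Claim 2.** Conditional on any one terminal being in $S$, a path $\pi$ is a bad feeder with probability at most $\delta$. Conditional on $t(\pi)\in S$, it is a bad carrier with probability at most $\delta$.

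*Proof.* Both $\Phi_{\pi i}$ and its mean are nonincreasing along $\pi$. Divide the sensors of $\pi$ into at most $1+1/\varepsilon$ groups according to $\lfloor(1-\kappa_{\pi i})/\varepsilon\rfloor$. If $\pi$ is a bad feeder, then $\Phi_{\pi i}$ exceeds its mean by $\varepsilon$ at the first sensor of some group. By Claim 1(ii), each terminal contributes at most $1/(\varepsilon^2\lambda)\le\varepsilon/2$ to $\Phi_{\pi i}$. Set aside the conditioned terminal and apply (1) with $x=\varepsilon/2$. This gives probability at most $e^{-\varepsilon^4\lambda/12}$ per group.

For carriers, (1) shows that $|S\cap H_\pi|>3\varepsilon^2\lambda$ has conditional probability at most $e^{-\varepsilon^2\lambda/3}$. The variable $Y=Y_{\pi i}$ is independent of $\xi_{t(\pi)}$. It is a sum of independent terms $Y_t\le1/\lambda\le\varepsilon/2$, one per terminal. With $\mu=\mu_{\pi i}$,
$$\varepsilon\Pr[Y>\mu+\varepsilon]\le\sum_t\mathbb E\big[Y_t\mathbf 1_{Y>\mu+\varepsilon}\big]\le\sum_t\mathbb EY_t\cdot\Pr[Y-Y_t>\mu+\varepsilon/2]\le\mu e^{-\varepsilon^2\lambda/12}.$$
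Summing over $i$ by (4) proves the claim. □

**Claim 3.** For every outcome, the load at $i$ due to the carriers that are not bad is at most $v+5\varepsilon$, where $v=\sum_\pi v_{\pi i}\le1$.

*Proof.* Put $q_\pi=\xi_{t(\pi)}v_{\pi i}$ if $\pi$ is not a bad carrier, and $q_\pi=0$ otherwise. Let
$$q=\sum_\pi q_\pi,\qquad P_\pi=\sum_{\pi'\preceq_i\pi}q_{\pi'},\qquad R_\pi=\sum_{\pi'\text{ related to }\pi}q_{\pi'}.$$
Every path is related to itself. If $q_\pi>0$, then $\chi_{\pi i}>0$ by (3), so
$$P_\pi\le Y_{\pi i}+R_\pi\le v+\varepsilon+R_\pi.$$
Each terminal of $S$ contributes at most $1/\lambda$ to $q$. Thus, if $q_\pi>0$, the paths ending in $H_\pi$ contribute at most $3\varepsilon^2$. Counting related pairs from both sides gives $\sum_\pi q_\pi R_\pi\le6\varepsilon^2q$.

Let $z=q-v-\varepsilon$, and suppose $z>0$. The $P_\pi$ are the partial sums of the $q_\pi$, so
$$\frac{z^2}2=\int_0^q(s-v-\varepsilon)^+\,ds\le\sum_\pi q_\pi(P_\pi-v-\varepsilon)^+\le6\varepsilon^2(z+1+\varepsilon).$$
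For $\varepsilon\le1/20$, this forces $z\le4\varepsilon$. □

The feeders that are not bad add at most $\sum_\pi f_\pi a_i(\pi)(1-\kappa_{\pi i}+2\varepsilon)\le\ell_i(f)-v+2\varepsilon$ to the load at $i$. With Claim 3, this proves (a).

Before the deletions, the rate sent from $i$ has mean $r_i(f)$. Each piece is a fixed multiple of one $\xi_t$, and by Claim 2 it is deleted with probability at most $2\delta$ given $t\in S$. So the expected deleted rate is at most $2\delta r_i(f)$, which proves (b).

Under (S2) and Claim 1(ii), one terminal contributes at most $2r_i(f)/(\varepsilon^2\lambda)$ to the rate before deletions. By (1), this rate is below $(1-\varepsilon)r_i(f)$ with probability at most $\delta$. By Markov's inequality, more than $\varepsilon r_i(f)$ is deleted with probability at most $2\delta/\varepsilon$. This proves (c) and completes the proof of Theorem 1. □

We can now state the algorithm. Assume that $1/\varepsilon$ is an integer larger than a suitable absolute constant, and put
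$$h=\lceil\varepsilon^{-1}\log(2N\Delta)\rceil,\quad k=h^5,\quad\lambda=\lceil4000\,\varepsilon^{-4}\ln h\rceil,\quad p=\lambda/k,\quad L=h^{14}.\tag{5}$$
Since $h\ge1/\varepsilon$ is large, these values meet the hypotheses of Lemma 3 and Theorem 1, and $p\ge4/L$.

**Procedure 1. (Two-Stage Sampling)**

- **Phase 1.** Construct $\Gamma$. Find the largest power $T$ of $1+\varepsilon$ for which $\mathrm{LP}(T,\emptyset)$ has value at most $M$. Raise its solution so that $\sum_sy_s=M$.
- **Phase 2.** Draw $40\lambda M/\varepsilon$ sites independently with probabilities $y_s/M$. Let $F$ be the set drawn.
- **Phase 3.** Solve $\mathrm{LP}(T',F)$ for $T'=T/(1+27\varepsilon(1+\rho/\alpha))$. Report failure unless its value is at most $M/k$.
- **Phase 4.** Unless $F=\Gamma$, raise this solution to value $M/k$ and draw $2M$ further sites as in Lemma 3. Open all sites drawn in Phases 2 and 4, and compute the best routing by linear programming.

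**Remark 1.** The procedure never computes the fixed point of Claim 1, which is used only to show that Phase 3 succeeds. Phase 1 tries polynomially many values, since $T^*$ lies between $\min_i e_i/(c(D)r_i)$ and $\min_i e_i/(\alpha r_i)$, where $D$ is the diameter of the network. Thus the running time is polynomial in the input size and $1/\varepsilon$.

## 4. A (1−ε) Approximation of Network Lifetime with Few Extra Base Stations

We must show that, with good probability, adding at most $M/k$ sites to $F$ achieves lifetime $T'$.

For the analysis, apply Lemma 3 to the solution of Phase 1. This draws $m=2kM$ terminals, and $\log m\le L$. Assume that the conclusion of the lemma holds. Rescale the paths of each source $i$ so that it delivers exactly $(1-2\varepsilon)r_i$. Each scaling factor is at most $\frac{1-2\varepsilon}{1-\varepsilon}\le\frac1{1+\varepsilon}$, so the result is a $k$-spread flow. We call it $f$ and keep it fixed in Sections 4.1 and 4.2.

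Let $S_1,\dots,S_{1/\varepsilon}$ be independent $p$-samples of the $m$ terminals, and let $S$ be their union. Inequalities between flows are meant path by path. For a flow $U$ and a set $A$ of paths, $U(A)$ is the total rate on $A$, and $|U|$ is the total rate on all paths.

### 4.1. Serving Almost All the Traffic

We first serve most of the traffic, while reserving the energy that the rest would need on its original paths.

**Lemma 4.** There are a flow $g$ to $S$ and a flow $U_0\le f$, both determined by the samples, such that $\mathbb EU_0\le L^{-20}f$ and, for every outcome and every $i$,
$$\ell_i(g)+\ell_i(U_0)\le1+8\varepsilon,\qquad r_i(g)+r_i(U_0)\ge(1-2\varepsilon)r_i(f).$$

*Proof.* Write $f[Z]$ for the part of $f$ with sources in $Z$, and let $Z_0=\emptyset$. For $j=1,\dots,1/\varepsilon$, apply Theorem 1 to the $k$-spread flow $f-f[Z_{j-1}]$ and the sample $S_j$. Call the result $g_j$. Form $Z_j$ by adding to $Z_{j-1}$ every sensor with $r_i(g_j)<(1-2\varepsilon)r_i(f)$. Put
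$$g=\varepsilon\sum_jg_j,\qquad U_0=\varepsilon\sum_jf[Z_j].$$
The rate bound holds for each $g_j+f[Z_j]$, and hence for their average. By Theorem 1(a),
$$\ell_i(g_j)+\ell_i(f[Z_j])\le1+7\varepsilon+\ell_i(f[Z_j\setminus Z_{j-1}]).$$
The last terms sum to at most 1 over all $j$, which gives the load bound. By Theorem 1(c), a sensor belongs to $Z_{1/\varepsilon}$ with probability at most $3\delta/\varepsilon^2\le12h^{-330}\le L^{-20}$. □

### 4.2. Serving the Remaining Traffic

The flow $U_0$ is small in expectation, but it may use many terminals outside $S$. We now use the plane to collect it at few terminals. Regard each path as the polygonal curve formed by its hops.

**Definition 2. (Diversion)** A path $\pi$ *can be diverted to* $\pi'$ if $\pi$ has a hop $(i,j)$ and $\pi'$ has a vertex $j'$ with $|ij'|\le|ij|$.

Traffic on $\pi$ can then follow $\pi$ to $i$, hop to $j'$, and follow $\pi'$ to its terminal. At every sensor, the load of this route is at most the load of $\pi$ plus the load of $\pi'$.

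**Property 1.** If two paths have a point in common, then one of them can be diverted to the other.

*Proof.* If hops $(i,j)$ and $(i',j')$ share a point, the triangle inequality through that point gives $|ij'|+|i'j|\le|ij|+|i'j'|$. So $|ij'|\le|ij|$ or $|i'j|\le|i'j'|$. □

For a set $B$ of paths of $f$, let $A_t(B)$ be the set of paths of $f$ that end at $t$, or that can be diverted to a path of $f$ which ends at $t$ and is not in $B$.

**Definition 3. (Jam)** For a given outcome of the samples, a *jam at level $u>0$* consists of a flow $U\le U_0$ and a set $B$ of paths of $f$ such that

- (J1) $u/2<|U|\le u$, and each $r_i(U)$ is either 0 or at least $\varepsilon r_i(f)$;
- (J2) $f(B)\le Lu$;
- (J3) $U(A_t(B))\le Lu/m$ for every terminal $t$, and $U(A_t(B))=0$ for $t\in S_1$.

**Lemma 5.** Suppose there is no jam at any level $2^{-j}|f|$, $0\le j<h$. Then there are a set $R$ of at most $M/k$ terminals and a flow $g'$ to $S_1\cup R$ such that, for all $i$,
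$$\ell_i(g')\le\ell_i(U_0)+\varepsilon,\qquad r_i(g')\ge r_i(U_0)-\varepsilon r_i(f).$$

*Proof.* Start with $U=U_0$ and run rounds $j=0,\dots,h-1$. Round $j$ begins with $|U|\le u=2^{-j}|f|$. In each round, every path $\pi'$ of $f$ receives a new allowance of $\varepsilon f_{\pi'}/h$ for diverted traffic.

To *serve* a terminal $t$, first deliver all traffic of $U$ that ends at $t$. Then go through the pairs $(\pi,\pi')$ such that $t(\pi')=t$ and $\pi$ can be diverted to $\pi'$. For each pair, divert as much as the remaining traffic on $\pi$ and the remaining allowance of $\pi'$ permit. Delivered traffic is removed from $U$, and its total is the *gain*. Let $B_t$ be the set of paths to $t$ whose allowance is exhausted. Then $f(B_t)$ is at most $h/\varepsilon$ times the gain, and no traffic remains on $A_t(B_t)$.

In each round, first serve every terminal of $S_1$. Then repeat the following steps.

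1. Discard the remaining traffic of every source with $r_i(U)<\varepsilon r_i(f)$.
2. If $|U|\le u/2$, end the round.
3. Find a terminal, not yet served in this round, whose gain would be at least $2h^{11}u/m$. Serve it and add it to $R$.

Suppose step 3 finds no terminal. For each unserved $t$, let $B_t$ be the set that serving $t$ now would produce, and put $B=\bigcup_tB_t$ over all terminals. Then $A_t(B)=A_t(B_t)$. This set carries no traffic if $t$ was served, and less than $2h^{11}u/m$ otherwise. Also $f(B)\le(h/\varepsilon)(u+2h^{11}u)\le Lu$. So $(U,B)$ is a jam, contrary to assumption.

All rounds therefore finish. Each adds at most $m/(2h^{11})$ terminals, so $|R|\le m/(2h^{10})=M/k$. At the end, $|U|\le2^{-h}|f|<\varepsilon\min_ir_i(f)$ by (5), so step 1 has left $U=0$. Each source loses traffic at most once, which gives the rate bound. The allowances of all rounds add up to $\varepsilon f$, which gives the load bound. □

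It remains to show that jams are unlikely. We use two published results.

- **Van Kampen [18].** Under any continuous map of the complete graph $K_5$ into the plane, the images of some two vertex-disjoint edges intersect.
- **Leighton and Rao [11].** Suppose that in an undirected capacitated graph on $q\ge2$ vertices, every cut $(A,\bar A)$ has capacity at least $\sigma|A||\bar A|$. Then one can simultaneously route $\Omega(\sigma/\log q)$ units of flow between every pair of vertices.

**Lemma 6.** For every fixed $u>0$, the probability that there is a jam at level $u$ is at most $1/L$.

*Proof.* Suppose the probability exceeds $1/L$. We will combine paths from the jams of ten different outcomes into a drawing of $K_5$ that contradicts van Kampen's theorem.

For each outcome $\omega$ that has a jam, choose one, $(U^\omega,B^\omega)$. For the other outcomes, set $U^\omega=0$ and $B^\omega=\emptyset$. Put $\hat U^\omega=(m/u)U^\omega$. Then
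$$\mu:=\mathbb E|\hat U|\ge\frac m{2L},\qquad \hat U^\omega(A_t(B^\omega))\le L\quad\text{for all }\omega,t.\tag{6}$$
In particular, $\hat U^\omega$ sends at most $L$ to any terminal.

Consider the following *experiment*. Choose an outcome $\omega$ and a source $i$ with probability $\Pr[\omega]\,r_i(\hat U^\omega)/\mu$. Then choose five paths $\pi_1,\dots,\pi_5$ with source $i$ independently, in proportion to their rates in $\hat U^\omega$. Let $t_a=t(\pi_a)$. By (J1) and (S2),
$$\Pr[t_a=t\mid\omega,i]\le\frac1{\varepsilon k}\quad\text{for every terminal }t.\tag{7}$$

Call a path $\pi$ *clean* if $\Pr_\omega[\pi\in B^\omega]\le L^{-17}$. By Lemma 4 and (J2), the probability that $\pi_a$ is not clean is at most
$$\frac{L^{17}}\mu\sum_\pi\mathbb E\hat U_\pi\cdot\Pr[\pi\in B]\le\frac{L^{-3}m}{\mu u}\,\mathbb Ef(B)\le\frac2L.\tag{8}$$

A *connector* is a triple $e=(\omega,\pi,\pi')$, where $\pi$ and $\pi'$ are clean paths of $U^\omega$ with the same source $i$ and different terminals. The two paths form a curve joining these terminals. Give $e$ the weight
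$$w(e)=\Pr[\omega]\,\hat U^\omega_\pi\hat U^\omega_{\pi'}/r_i(\hat U^\omega).$$
This is $\mu$ times the probability that the experiment yields $(\omega,\pi_1,\pi_2)=e$. The connectors form an undirected weighted multigraph on the terminals.

Let $\phi=1/(200L^2)$. Start with all terminals in one part. As long as some part can be split into two sets such that the weight between them is less than $\phi$ times the size of the smaller set, split it. A terminal is on the smaller side at most $\log m\le L$ times. Hence the total weight between the final parts is at most $\phi mL\le\mu/100$.

**Claim 4.** Every final part $Q$ has at most $L^9$ terminals.

*Proof.* We may assume $q=|Q|\ge20$. The multigraph induced on $Q$ satisfies the Leighton–Rao condition with $\sigma=\phi/q$. Choose two terminals of $Q$ uniformly and independently. Join them by a random route from the Leighton–Rao flow, or by the empty route if they coincide. This route contains a given connector $e$ with probability
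$$O\!\left(\frac{w(e)\log q}{\phi q}\right)=O\!\left(\frac{L^3w(e)}q\right).$$

Now choose five terminals of $Q$ uniformly and independently, and join each of the ten pairs in this way, using independent randomness. The five are distinct with probability at least $1/2$. In that case, by van Kampen's theorem, the routes of two disjoint pairs contain connectors whose curves meet. There are 15 choices of two disjoint pairs, and for each choice the two routes are independent. Therefore
$$\frac12\le O\!\left(\frac{L^6}{q^2}\right)\sum_{e,e'\text{ within }Q\text{ that meet}}w(e)w(e').\tag{9}$$

By Property 1, if two connectors meet, then a path of one can be diverted to a path of the other. The connectors with a given outcome $\omega$ and a given first (or second) path $\pi$ have total weight at most $\Pr[\omega]\hat U^\omega_\pi$. So the sum in (9) is at most
$$8\sum_{\pi'\text{ clean},\ t(\pi')\in Q}\mathbb E\hat U_{\pi'}\cdot\mathbb E\,\hat U\big(\{\pi:\ t(\pi)\in Q,\ \pi\text{ can be diverted to }\pi'\}\big).$$
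By (6), the quantity inside the last expectation is at most $L$ when $\pi'\notin B^\omega$, and at most $Lq$ always. As $\pi'$ is clean, that expectation is at most $L+L^{-16}q$. Also, $\sum_{t(\pi')\in Q}\mathbb E\hat U_{\pi'}\le Lq$. Thus (9) gives $1/2\le O(L^8/q+L^{-9})$. Since $L$ is large, $q\le L^9$. □

For terminals $s$ and $t$, let $E_{st}$ be the set of outcomes that have a connector between $s$ and $t$. Call the pair *frequent* if $\Pr[E_{st}]\ge L^{-12}$.

**Claim 5.** In the experiment, $(t_1,t_2)$ is frequent with probability at least $19/20$.

*Proof.* By (7) and (8), the triple $(\omega,\pi_1,\pi_2)$ fails to be a connector with probability at most $4/L+1/(\varepsilon k)$. It is a connector between different parts with probability at most $1/100$.

By (6), the connectors with first terminal $s$ and second terminal $t$ have total weight at most $L\Pr[E_{st}]$. By Claim 4, at most $mL^9$ ordered pairs lie within parts. The pairs among them that are not frequent thus carry weight at most $mL^{-2}\le2\mu/L$. Adding these bounds proves the claim. □

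**Claim 6.** There are terminals $t_1,\dots,t_5$ such that, for each pair $\{a,b\}\subset\{1,\dots,5\}$, the event
$$F_{ab}=E_{t_at_b}\cap\{t_c\in S_1\text{ for all }c\notin\{a,b\}\}$$
has probability at least $L^{-15}$.

*Proof.* For an event $E$ with $\Pr[E]\ge L^{-14}$, let
$$X=X(E)=\{t:\ \Pr[t\in S_1\mid E]<p/4\}.$$
Given $E$, Markov's inequality shows that $|S_1\cap X|\le p|X|/2$ with probability at least $1/2$. Without conditioning, (1) bounds this probability by $e^{-p|X|/12}$. Hence $p|X|\le12\ln(2/\Pr[E])\le180\ln L$.

Run the experiment. For a pair $\{a,b\}$, declare failure if $(t_a,t_b)$ is not frequent. Otherwise start with $E=E_{t_at_b}$ and treat the other three indices $c$ in increasing order. If $t_c\in X(E)$, declare failure. If not, replace $E$ by $E\cap\{t_c\in S_1\}$. This multiplies $\Pr[E]$ by at least $p/4\ge1/L$.

When $c$ is treated, the set $X(E)$ depends only on $t_a$, $t_b$, and the terminals treated earlier for this pair. Given $(\omega,i)$, the terminal $t_c$ is independent of these. By (7) and (5), the step fails with probability at most
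$$\frac{180\ln L}{p\,\varepsilon k}=\frac{180\ln L}{\varepsilon\lambda}\le\frac1{100}.$$
Over all ten pairs, the probability of a failure is at most $10/20+30/100<1$. Any run without failure gives the required terminals. □

Fix these five terminals. Independently for each pair, draw an outcome $\omega_{ab}$ conditioned on $F_{ab}$, and take the first connector between $t_a$ and $t_b$ in that outcome under some fixed order. A given clean path lies in $B^{\omega_{ab}}$ with probability at most $L^{-17}/L^{-15}=L^{-2}$. There are 30 ordered choices of two disjoint pairs, and each connector has two paths. Since $60L^{-2}<1$, we can choose the outcomes so that, for all disjoint $\{a,b\}$ and $\{c,d\}$, neither path of the connector for $\{c,d\}$ lies in $B^{\omega_{ab}}$.

The ten connectors draw $K_5$, so the connectors of two disjoint pairs meet. By Property 1, we can name the indices so that a path $\pi$ of the connector for $\{a,b\}$ can be diverted to the path $\pi'$ of the connector for $\{c,d\}$ that ends at $t_c$. As $\pi'\notin B^{\omega_{ab}}$, we have $\pi\in A_{t_c}(B^{\omega_{ab}})$. But $\pi$ has positive rate in $U^{\omega_{ab}}$, and $t_c\in S_1$ in the outcome $\omega_{ab}$. This contradicts (J3) and proves Lemma 6. □

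### 4.3. Performance Guarantee

**Theorem 2.** For every network in the model of Section 2, every $M$, and every $0<\varepsilon\le1/2$, a randomized algorithm places
$$O\!\left(\frac M{\varepsilon^5}\,\log\frac{\log(2N\Delta)}\varepsilon\right)$$
base stations and achieves lifetime at least $(1-\varepsilon)T^*$ with probability at least $0.9$. Its running time is polynomial in the input size and $1/\varepsilon$. For fixed $\varepsilon$ and $\Delta\le N^{O(1)}$, the number of base stations is $O(M\log\log N)$.

*Proof.* Run Procedure 1. It opens at most $40\lambda M/\varepsilon+2M$ sites, and Lemma 1 gives $T\ge(1-O(\varepsilon))T^*$.

We couple the analysis with Phase 2. The index set $S$ is independent of the sites of the $m$ terminals. We may therefore choose $S$ first, use the draws of Phase 2 as the sites of its terminals for as long as they last, and use new draws for the rest. Since $\mathbb E|S|\le2\lambda M/\varepsilon$, all terminals of $S$ lie in $F$ with probability at least $0.95$.

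The flow $f$ is obtained with probability at least $0.99$. By Lemma 6, the hypothesis of Lemma 5 then fails with probability at most $h/L\le0.01$. If all goes well, Lemmas 4 and 5 give a flow $g+g'$ to $F\cup R$ with loads at most $1+9\varepsilon$ and rates at least $(1-3\varepsilon)(1-2\varepsilon)r_i$. Lemma 2 yields $T(F\cup R)\ge T'$. As $|R|\le M/k$, Phase 3 succeeds.

By Lemmas 3 and 2, Phase 4 then achieves lifetime $(1-O(\varepsilon))T'$ with probability at least $0.99$. The total failure probability is below $0.1$. Reducing $\varepsilon$ by a constant factor completes the proof. □

## 5. A Matching Lower Bound for Maximizing Network Lifetime

We now show that the factor $\log\log N$ is necessary, even when all sensors have the same energy and the same rate. The auxiliary notation in this section is independent of Sections 3 and 4.

A set system is *$K$-colored* if its elements have colors in $\{1,\dots,K\}$, no set contains two elements of the same color, and every element lies in some set. The reduction of Lund and Yannakakis [12] gives the following lemma, as we verify in the appendix.

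**Lemma 7.** For every sufficiently large integer $g$, a 3-CNF formula of size $\nu$ can be transformed, in time $\nu^{O(\log g)}2^{O(g\log g)}$, into an integer $M$ and a $K$-colored set system with $K\le2^{5g}$. If the formula is satisfiable, then $M$ sets cover all elements. Otherwise no $gM$ sets do.

We turn each element into a chain of relays. Chains of different colors use very different hop lengths and carry very different rates. Where two chains cross, the light one cannot afford to reach the widely spaced relays of the heavy one, and it has too little energy to carry the heavy one's data.

**Lemma 8.** Let $\tau=2^{-n-2}$. Given a $K$-colored system of $a$ sets and $b\ge K$ elements, and a number $G\ge2$, we can construct in time $(abG)^{O(K)}$ a network of $N\le(abG)^{O(K)}$ identical sensors such that:

- (i) a cover by $M$ sets gives $M$ base stations with lifetime at least $\tau$;
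- (ii) any $M'$ base stations with lifetime at least $\tau/G$ give, in polynomial time, a cover by at most $2M'$ sets.

*Proof.* **Wires.** Number the elements $x=1,\dots,b$, and let $\gamma(x)$ be the color of $x$. Let $x_{j\gamma}$ be the element of color $\gamma$ in set $j$. Put $x_{j\gamma}=0$ if there is none or if $j=0$. Define
$$H_j(x)=(K+1)(x-x_{j,\gamma(x)})+\gamma(x).$$
We draw a *wire* for each $x$ from left to right, starting at $(0,H_0(x))$. For $j=1,\dots,a$, perform the following two steps. Wires that are not being moved stay horizontal.

1. For one color at a time, move all wires of that color in parallel, with slope $\pm1$, from heights $H_{j-1}$ to heights $H_j$.
2. The wires of the elements of set $j$ now have heights in $[1,K]$, and all other heights lie outside $(-1,K+2)$. Over a strip of width $K$, move the former linearly to a common point $q_j$ of height 1. Over another strip of width $K$, move them back.

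Each wire is the graph of a 1-Lipschitz function on $[0,\Lambda]$, where $\Lambda=O(ab^3)$ is an integer. Hence the distance from a point with abscissa in $[0,\Lambda]$ to a wire is at least half their vertical gap. All moves begin and end at integer abscissas, and the wires not being moved have distinct integer heights. Let $\|X\|$ be the distance from $X$ to the nearest integer. The construction gives two properties.

- (W1) At abscissa $X$, any two wires have vertical gap at least $\|X\|/K$. The gap is at least 1 if they have the same color or if $X=0$.
- (W2) If several wires have pairwise gaps below 1 at some abscissa, then there are at most two of them, or their elements lie in one set.

**Sensors.** Let $C_0$ be a large constant. Let $P$ be the least power of 2 such that $P^n$ is an integer and $P\ge C_0Gb\Lambda(4K)^n$. Put
$$\sigma_\gamma=P^{\gamma-K-2},\qquad R_\gamma=P^{\gamma+n(K+2)},\qquad m_\gamma=PR_\gamma\sigma_\gamma^n.$$
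Both $R_\gamma$ and $m_\gamma$ are integers. On a wire of color $\gamma$, place $R_\gamma$ *root* sensors at the left end. Place a group of $m_\gamma$ *relay* sensors at every point whose abscissa is an odd multiple of $\sigma_\gamma/2$. The wire has $m_\gamma\Lambda/\sigma_\gamma\le R_\gamma\Lambda/P\le R_\gamma$ relays. Hence $N\le2bR_K=(abG)^{O(K)}$.

Let one unit of the drawing have physical length $\Theta=P^{O(K)}$, where $\beta(\Theta\sigma_1)^n\ge\alpha+\rho$. Measure energy in units of $\beta\Theta^n$. Sending a bit over drawing distance $d$ then costs at least $d^n$, and receiving and sending it costs at most $d^n+\sigma_1^n$. Give every sensor rate 1 and energy $1/P$.

**Proof of (i).** Place a base station at $q_j$ for each set $j$ in the cover. Every wire contains one of these points. Its sensors forward their data along the wire to that point, sharing the work equally within each group. On a wire of color $\gamma$, a hop costs at most $2^{n+1}\sigma_\gamma^n$ per bit. A relay group handles rate at most $2R_\gamma$ and has energy $R_\gamma\sigma_\gamma^n$, so it lasts at least $\tau$. A root sends only its own data, and it also lasts at least $\tau$ because $P\sigma_\gamma^n\le1$.

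**Proof of (ii).** We may assume that the base stations have abscissas in $[0,\Lambda]$. By (W2), the elements whose wires pass within distance $1/10$ of a given base station can be covered by two sets. It therefore suffices to show that the lifetime $T$ is below $\tau/G$ whenever some wire $W$ is farther than $1/10$ from every base station.

Let $W$ have color $\gamma$, and call the relays of higher colors *special*. Give special relays the potential $\varphi=0$. Give any other sensor or base station, located at $z$, the potential
$$\varphi=\min\{1,\max\{0,\,2-40\operatorname{dist}(z,W)\}\}.$$
By (W1), only sensors of $W$ and relays of lower colors can have positive potential. If $f_{ij}$ are the link rates, flow conservation gives
$$R_\gamma\le\sum_i\varphi_i=\sum_{i,j}f_{ij}(\varphi_i-\varphi_j).$$
The energy constraint at $i$ gives $T\sum_jf_{ij}d_{ij}^n\le1/P$. Thus
$$R_\gamma T\le\frac1P\sum_i\ \max_{j:\ \varphi_j<\varphi_i}\frac{\varphi_i-\varphi_j}{d_{ij}^n},\tag{10}$$
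where an empty maximum is 0. We bound the right side in three cases, according to the maximizing pair.

*Case 1: $i$ is a root of $W$, or $i$ is a relay of $W$ and $j$ is not special.* Then $d_{ij}\ge1/40$. These terms contribute at most $2\cdot40^nR_\gamma/P$.

*Case 2: $i$ is a relay of color $\gamma'\le\gamma$ and $j$ is special.* The abscissa of $i$ has $\|X_i\|=(s-\frac12)\sigma_{\gamma'}$ for an integer $s\ge1$, while $\|X_j\|\ge P\sigma_{\gamma'}/2$. Applying (W1) at both abscissas gives $d_{ij}\ge\max\{s,P\}\sigma_{\gamma'}/(4K)$. Each value of $s$ occurs for at most $2\Lambda$ groups on a wire. So one wire contributes at most
$$2\Lambda(4K)^nR_{\gamma'}\sum_{s\ge1}\max\{s,P\}^{-n}\le4\Lambda(4K)^nR_\gamma/P.$$

*Case 3: $i$ is a relay of color $\gamma'<\gamma$ and $j$ is not special.* Then $\varphi_i-\varphi_j\le40d_{ij}$. Also $d_{ij}\ge\sigma_{\gamma'}/(4K)$. This follows from (W1) if $j$ is on another wire, from the spacing if $j$ is on the same wire, and from $d_{ij}\ge1/20$ if $j$ is a base station. So one wire contributes at most
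$$\frac{m_{\gamma'}\Lambda}{P\sigma_{\gamma'}}\cdot40\left(\frac{4K}{\sigma_{\gamma'}}\right)^{n-1}=40\Lambda(4K)^{n-1}R_{\gamma'}\le40\Lambda(4K)^nR_\gamma/P.$$

There are $b$ wires, so (10) gives $T=O(b\Lambda(4K)^n/P)$. This is below $\tau/G$ when $C_0$ is large enough. □

**Theorem 3.** The following hold even for identical sensors.

- (a) For every constant $C\ge1$ there is $c>0$ such that, unless P = NP, no polynomial-time algorithm always achieves lifetime $N^{-c}T^*$ with $CM$ base stations.
- (b) Unless NP has quasi-polynomial time algorithms, no polynomial-time algorithm achieves lifetime $2^{-\sqrt{\log N}}\,T^*$ with $\frac1{26}M\log\log N$ base stations on all sufficiently large networks.

Both statements extend to randomized algorithms under the corresponding assumptions on bounded-error randomized time.

*Proof.* Combine Lemmas 7 and 8. An algorithm that achieves $T^*/G$ with $gM/2$ base stations yields a cover by at most $gM$ sets whenever the formula is satisfiable. Otherwise no such cover exists. So the algorithm decides satisfiability.

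For (a), take a large constant $g\ge2C$ and $G=2ab$. The reduction runs in polynomial time, and $N\le G^{O(1)}$, so $N^c\le G$ for a suitable $c>0$.

For (b), take $g=\lfloor\log\log\nu\rfloor$ and $G=2^{\lceil\log^7\nu\rceil}$. Then $K\le\log^5\nu$, so $\log N=O(\log^{12}\nu)$ and the reduction runs in quasi-polynomial time. For large $\nu$, we have $2^{\sqrt{\log N}}\le G$ and $\log\log N\le13g$. □

## 6. A Constant-Factor Approximation Algorithm for Maximizing Weighted Network Capacity

In the capacity problem, traffic that is hard to serve may be dropped. Theorem 1 then suffices.

**Theorem 4.** For the capacity problem of Section 2, which has no minimum rate, a randomized polynomial-time algorithm places at most $M$ base stations, meets the lifetime requirement, and achieves a constant fraction of the optimal weighted capacity in expectation. The constant depends only on $n$ and $\rho/\alpha$.

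*Proof.* Fix $\varepsilon=1/20$, and define loads as in Section 3.1 but with $b_i=e_i/T$. To enforce the rate limit, start every path from $i$ at a private dummy node whose load per unit rate is $1/r_{\max}$. Any flow with all loads at most 1 is then feasible. Conversely, a feasible solution has all loads at most $1+\rho/\alpha$.

Let $W(F)$ be the maximum of $\sum_iw_ir_i(f)$ over flows to $F$ with all loads at most 1. Solve the linear program
$$W_0=\max\Big\{\sum_iw_ir_i(f):\ \ell_i(f)\le1,\ \ \ell_i(f^s)\le y_s,\ \ \sum_{s\in\Gamma}y_s\le M\Big\},$$
whose load constraints include the dummy nodes. Then $W_0\ge W(F)$ for every set $F$ of at most $M$ sites. By Lemma 1, $W_0$ is at least a constant fraction of the optimal capacity.

Choose a constant integer $\lambda\ge\varepsilon^{-4}$ for which $\delta\le1/8$ in Theorem 1, and put $k=\lambda|\Gamma|$. Replace each site $s$ by $\lceil ky_s\rceil$ terminals that share $f^s$ equally. There are at most $2kM$ terminals, and (S1) holds. Draw a $(\lambda/k)$-sample $S$. By Theorem 1(a) and (b),
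$$\mathbb EW(S)\ge\frac{1-2\delta}{1+7\varepsilon}W_0\ge\frac{W_0}2.$$
Compute a flow attaining $W(S)$, and keep only the traffic to the $M$ terminals that collect the most weight. With $x=|S|/M$, this retains at least $W(S)/\max\{1,x\}$.

Splitting $S$ into groups of size at most $M$ shows that $W(S)\le\lceil x\rceil W_0$. Also $\mathbb Ex^2\le6\lambda^2$. For $C=48\lambda^2$, the outcomes with $x>C$ therefore contribute at most $2W_0\,\mathbb Ex^2/C\le W_0/4$ to $\mathbb EW(S)$. The expected value of the output is thus at least $W_0/(4C)$. □

## 7. Related Work

The closest work is that of Shi, Hou, and Efrat [17], which builds on [8]. We take from it the model, the two objectives, and the idea of a finite set of candidate locations. Shi and Hou [16] later gave another $(1-\varepsilon)$ approximation for lifetime, based on dividing the area into subareas. These methods enumerate placements, so they are not polynomial when $M$ grows. For many base stations, earlier work has provided heuristics and bounds, e.g., [3, 4].

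In capacitated graphs, the analogous problem is simultaneous source location. Andreev et al. [1] solved it exactly on trees and derived an algorithm for undirected graphs that exceeds the edge capacities by a polylogarithmic factor. Our setting differs in that transmission is directed and all links leaving a node draw on one battery at different prices.

Sampling followed by repair is a familiar way to beat the logarithmic factor in geometric set cover [5, 6, 19]. Those results rely on a bound on the number of distinct constraints that few sets cover. In our problem, whether a sensor is served depends on the routes of the other sensors, and Lemma 6 takes the place of such a bound.

Several ingredients of our proofs come from elsewhere. Lemma 3 is randomized rounding in the manner of Raghavan and Thompson [14]. Claim 1 resembles a fractional stable matching, and stable matchings were used to splice paths by Conforti et al. [7]. Claim 4 adapts the use of multicommodity flows to count crossings, as in Kolman and Matoušek [10]. The wires of Lemma 8 are in the spirit of drawings with prescribed vertex locations [13].

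## 8. Conclusions

We studied base station placement when the number of base stations is part of the input. For fixed $\varepsilon$ and polynomially related data rates, $O(M\log\log N)$ base stations achieving $(1-\varepsilon)$ of the best $M$-station lifetime can be found in randomized polynomial time. No smaller order suffices unless NP has randomized quasi-polynomial time algorithms. The same rounding technique gives a constant-factor approximation for weighted capacity without a minimum rate. We have not determined the best dependence on $\varepsilon$ or $\Delta$, or the best constant for capacity, and we leave derandomization open.

## Appendix

*Proof of Lemma 1.* Projecting a base station onto the convex hull of the sensors increases none of its distances to them. So assume that it lies in the hull, whose diameter is $D$.

Let $d_0=(\alpha/\beta)^{1/n}$, so that $c(d)=\beta\|(d_0,d)\|_n^n$. The triangle inequality for this norm gives
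$$c(d+x)\le(1+\varepsilon)^nc(d)\qquad\text{for }0\le x\le\varepsilon\max\{d_0,d\}.$$
Consider each sensor and each integer $j$ from 0 up to the first $j\ge0$ with $2^jd_0\ge D$. Put into $\Gamma$ a grid of $O(\varepsilon^{-2})$ points, with spacing at most $\varepsilon2^{j-1}d_0$, that covers the disk of radius $2^jd_0$ around the sensor. Then $|\Gamma|=O(N\varepsilon^{-2}\log(2+D/d_0))$.

Suppose the sensor nearest to the base station is at distance $d$. Take the least $j\ge0$ with $d\le2^jd_0$. The corresponding grid has a point within $\varepsilon2^{j-1}d_0\le\varepsilon\max\{d_0,d\}$ of the base station. Every sensor is at distance at least $d$, so the displayed inequality applies to all of them. □

*Proof of Lemma 7.* We use the PCP theorem [2] and parallel repetition [15], applied to the regular formulas of [9]. They give a constant $c_0>0$ with the following property. For any $l$, a formula can be transformed in time $\nu^{O(l)}$ into a bipartite graph with left degrees $3^l$ and right degrees $5^l$, an alphabet $\Sigma$ of size $7^l$, and a map $p_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices satisfies $e$ if $p_e$ maps the left label to the right label. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $2^{-c_0l}$.

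Choose $l=O(\log g)$ with $2^{-c_0l}<1/(8g^2)$. Replace each left vertex by $3^l$ copies and each right vertex by $5^l$ copies, and join all copies of adjacent vertices. The graph becomes $15^l$-regular. The optimal fraction is unchanged, as one sees by taking the label of a random copy of each vertex. Let $M$ be the number of vertices.

We need a family $\mathcal C$ of subsets of $\Sigma$ such that, for all disjoint $X,Y\subseteq\Sigma$ with $|X|+|Y|\le4g$, some member avoids $X$ and contains $Y$. There are $2^{O(g\log g)}$ such pairs, and a random subset works for each with probability at least $2^{-4g}$. Greedy selection by conditional expectations therefore finds such a family of size $O(2^{4g}g\log g)$ in time $2^{O(g\log g)}$.

The elements are the pairs $(e,C)$ with $C\in\mathcal C$. There is a set $(v,\sigma)$ for each vertex $v$ and label $\sigma$. For an edge $e=(u,v)$ with left end $u$, the element $(e,C)$ lies in $(u,\sigma)$ if $p_e(\sigma)\in C$, and in $(v,\sigma)$ if $\sigma\notin C$. Take a proper edge coloring with $15^l$ colors, and color $(e,C)$ by the color of $e$ together with $C$. The system is $K$-colored with $K=15^l|\mathcal C|\le2^{5g}$.

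A labeling that satisfies all edges gives a cover by $M$ sets. Conversely, a cover by at most $gM$ sets gives each vertex $v$ a list $L_v$ of labels. By regularity, at least half the edges $e=(u,v)$ have $|L_u|+|L_v|\le4g$. For such an edge, $p_e(L_u)$ meets $L_v$, since otherwise some element $(e,C)$ is uncovered. Choosing labels at random from the lists then satisfies an expected fraction of at least $\frac12\cdot\frac1{4g^2}$ of the edges. Hence the formula is satisfiable. □
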